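\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[final]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Global Near Optimality with Polynomial Complexity for a Class of Nonconvex Controlled McKean--Vlasov Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much computation is needed to find a globally near optimal policy for a finite horizon McKean--Vlasov control problem that is not convex in the law. We assume that the control and the interaction act through a possibly degenerate diffusion matrix depending only on the state, that the control is unconstrained and its cost is uniformly convex with bounded Hessian, and that the dependence on the law is bounded and $C^{1,1}$ in total variation. We need no convexity or monotonicity in the law, and no smallness of the coupling or the horizon. (i) A randomized method finds an $\epsilon$-optimal policy by solving $O(\epsilon^{-p})$ classical control problems, where $p$ depends on the horizon and the bounds on the data but not on the dimension. The same count suffices to approximate all equilibria of the corresponding mean field games. (ii) For quadratic control cost and Lipschitz data, the total number of operations is polynomial in both the dimension and $1/\epsilon$. (iii) The policies obtained are near optimal for the centralized $N$-particle problem when $N$ is large. (iv) Without the smoothness, the uniform convexity or the noise, $\exp(c\epsilon^{-\kappa})$ evaluations of the cost can be necessary. Moreover, the degree of the polynomial in (ii) must grow with the bounds on the data.
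\end{abstract}

\tableofcontents

\section{Introduction}

McKean--Vlasov control replaces a large population of cooperating agents by one representative agent whose dynamics and cost depend on its own law. We consider the model
\begin{equation}\label{model}
dX_t=\Big(b_0(X_t)+\sigma(X_t)\big[\beta(X_t,\cL(X_t))+U_t\big]\Big)dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\RR^d,
\end{equation}
where $B$ is a $q$-dimensional Brownian motion, $U$ is the control and $\cL(X_t)$ is the law of $X_t$. The cost to be minimized is
\begin{equation}\label{cost}
\E\int_0^TL(X_t,U_t)\,dt+\int_0^TF(\cL(X_t))\,dt+G(\cL(X_T)).
\end{equation}

A main reason for passing to this limit is that the problem with many agents is computationally intractable. Pradhan and Y\"uksel \cite{PY} give a complete route from the limit to a computation. They discretize time, quantize the measure-valued state as in \cite{SSY}, solve the resulting finite Markov decision problem, and hand its solution to the agents. Their route needs no convexity and aims at the global optimum. However, an $\epsilon$-net of the probability measures on $[0,1]^d$ in the Wasserstein distance has at least $\exp(c\epsilon^{-d})$ points. This raises the question of whether the limit problem is tractable at all: \emph{without convexity in the law, can a globally near optimal policy be found without searching the space of measures?}

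The discretization errors themselves have been studied extensively. See \cite{RSTZ,BCLR} for the time step and \cite{Lacker,DDJ,Munoz} for the number of agents. These results do not address how to minimize the nonconvex discretized problem.

Iterative methods avoid the space of measures, but their guarantees are of a different kind. Fictitious play and gradient descent lead to equilibria of the associated potential game \cite{CH,Meynard}, and these need not be minimizers. Global guarantees are available for costs that are convex in the law \cite{LP,CRW}, or when a regularization or curvature condition dominates the nonconvexity \cite{LM,FH}. Closest in spirit to our work are two results that search over a low-dimensional set. Light \cite{Light} computes stationary mean field equilibria when the interaction is low-dimensional. Koehler, Lee and Risteski \cite{KLR} obtain polynomial time algorithms for Ising models whose interaction matrix has boundedly many outlying eigenvalues. We are not aware of a polynomial bound for global optimization under general smooth mean field interactions, even when $d=1$.

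Our results are as follows. The first four hold when $L$ is uniformly convex in the control with bounded Hessian (Assumption~\ref{A1}), and the dependence on the law is bounded and $C^{1,1}$ in total variation (Assumption~\ref{A2}). The bound $K$ in these assumptions and the horizon $T$ are arbitrary, and the constants $C,m,p$ depend on nothing else. We write $V$ for the optimal value.

\begin{itemize}
\item Let simulated agents enter one at a time, each solving a classical control problem built from the paths of its predecessors. Theorem~\ref{Tmain} shows that after $n$ rounds the current policy has cost at most $V+Cn^{-1/2}$ with probability at least $n^{-m}$. Independent restarts therefore find an $\epsilon$-optimal policy from $O(\epsilon^{-p})$ classical problems (Corollary~\ref{Cred}). No finite rank or spectral structure is used.

\item For mean field games, which need be neither monotone nor potential, the same scheme comes close to \emph{each} equilibrium with probability at least $n^{-m}$. Hence $O(\epsilon^{-p})$ classical problems yield a list of $\epsilon$-equilibria that approximates every equilibrium (Theorem~\ref{Tgame}).

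\item If $L=\frac12|u|^2$ and the data are also Lipschitz, the scheme can be implemented by Monte Carlo simulation of the Euler model. The total number of operations and evaluations of the data is polynomial in $d$, $q$ and $1/\epsilon$ (Theorem~\ref{Tpoly}).

\item The policies obtained are $(\epsilon+CN^{-1/8})$-optimal among all centralized policies of the $N$-particle system (Theorem~\ref{TN}).

\item If the derivative in the law is only H\"older continuous, or the control cost is not uniformly convex, or there is no noise, then any algorithm needs $\exp(c\epsilon^{-\kappa})$ evaluations of the cost in the worst case, already for $d=1$. In particular, no polynomial method exists for the whole class treated in \cite{PY}. Also, the degree in Theorem~\ref{Tpoly} cannot be independent of $K$. These statements form Theorem~\ref{Tlower}.
\end{itemize}

The proof of the main theorem does not analyze where the scheme converges. Instead, we compare it with a fictitious experiment in which every agent is drawn independently from an essentially optimal law $P$. In that experiment the empirical mean field after $j$ rounds is accurate to order $j^{-1/2}$, so the best response to it is within relative entropy $C/j$ of $P$. The relative entropy between the two experiments is therefore at most $C\sum_{j\le n}1/j=O(\log n)$. Any event that is likely in the fictitious experiment then has probability at least $n^{-m}$ in the real one.

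The scheme is a relative of sampled fictitious play \cite{LES} and of the sequential particle systems of \cite{DJL}. The logarithmic entropy count is familiar from predictive coding \cite{Rissanen}. To our knowledge, its use to force a best response scheme toward a global optimum is new. We stress that our exponents grow quickly with $K$ and $T$, so the results concern complexity rather than practical running time.

\section{The Control Problem and Its Path Space Formulation}

Let $b_0:\RR^d\to\RR^d$ and $\sigma:\RR^d\to\RR^{d\times q}$ be Lipschitz. An \emph{admissible control} consists of a filtered probability space, a Brownian motion $B$, a progressively measurable $\RR^q$-valued process $U$ with $\E\int_0^T|U_t|^2dt<\infty$, and a solution $X$ of \eqref{model}. Randomization is allowed. The infimum of \eqref{cost} is $V$.

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|$ for the total variation norm, and $H(\cdot|\cdot)$ for relative entropy. Time integrals without limits are over $[0,T]$. Fix $K\ge1$.

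A function $f$ from $\mathcal P(\RR^d)$ to a Euclidean space is called \emph{$K$-smooth} if there is a Borel function $Df(\mu,y)$, normalized by $\int Df(\mu,y)\mu(dy)=0$, such that for all $\mu,\nu,y$,
\begin{gather}
f(\nu)-f(\mu)=\int_0^1\!\!\int Df\big((1-s)\mu+s\nu,y\big)(\nu-\mu)(dy)\,ds,\notag\\
|f|\le K,\qquad |Df|\le K,\qquad |Df(\mu,y)-Df(\nu,y)|\le K\|\mu-\nu\|.\label{smooth}
\end{gather}
Such an $f$ is $K$-Lipschitz in total variation, and for $s\in[0,1]$,
\begin{equation}\label{taylor}
\Big|f\big((1-s)\mu+s\nu\big)-f(\mu)-s\int Df(\mu,y)\nu(dy)\Big|\le2Ks^2 .
\end{equation}

\begin{assumption}\label{A1}
The function $L$ is Borel and is $C^2$ in $u$. With $\nabla$ denoting differentiation in $u$,
\[
K^{-1}I\le\nabla^2L\le KI,\qquad |L(\cdot,0)|+|\nabla L(\cdot,0)|\le K.
\]
\end{assumption}

\begin{assumption}\label{A2}
The functions $F$, $G$ and $\beta(x',\cdot)$, $x'\in\RR^d$, are $K$-smooth. The maps $\beta(x',\mu)$ and $D\beta(x',\mu,y)$ are jointly Borel.
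\end{assumption}

\begin{remark}
Assumption~\ref{A2} covers pairwise and many-body interactions with bounded measurable kernels of any sign, and $C^2$ functions of them. It also covers $F(\mu)=\int c(x',\mu)\mu(dx')$ when the functions $c(x',\cdot)$ are uniformly smooth. The form \eqref{model} includes kinetic models in which noise, control and interaction act on the velocity.
\end{remark}

Until Section~\ref{Slower}, $C$ denotes constants depending only on $K$ and $T$. Assumption~\ref{A1} gives $|u|^2/(4K)-C\le L\le C(1+|u|^2)$. With $\|\cdot\|_2$ the $L^2$ norm over time and chance, it also gives
\begin{equation}\label{pert}
\E\int L(X,u+\delta)\,dt\le\E\int L(X,u)\,dt+C\big(1+\|u\|_2+\|\delta\|_2\big)\|\delta\|_2 .
\end{equation}

Let $\Omega=C([0,T];\RR^q)$, with coordinate process $W$, filtration $(\cF_t)$ and Wiener measure $R$. Put $\cA=\{P:H(P|R)<\infty\}$. We use the following standard facts; see \cite{Leonard} and \cite[Chapter 7]{LS}. A law $P$ is in $\cA$ if and only if there is a progressive drift $a^P$ with $\E^P\int|a^P|^2dt<\infty$ such that $W-\int_0^\cdot a^Pdt$ is a $P$-Brownian motion. If
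\[
R^a:=\exp\Big(\int a\cdot dW-\frac12\int|a|^2dt\Big)R
\]
is a probability measure, $P\in\cA$ and $\E^P\int|a|^2dt<\infty$, then
\begin{equation}\label{ent}
H(P|R^a)=\frac12\E^P\int|a^P-a|^2dt .
\end{equation}
Finally, on any filtered space, a process $B+\int_0^\cdot a\,dt$ with square integrable $a$ has its law in $\cA$. The drift of that law is the conditional expectation of $a_t$ given the past of the process.

From now on $X$ also denotes the strong solution on $\Omega$ of $dX=b_0(X)dt+\sigma(X)dW$, $X_0=x$. For $P\in\cA$ let $\mu^P_t$ be the law of $X_t$ under $P$, and set
\begin{gather*}
\gamma^P_t=\beta(X_t,\mu^P_t),\qquad u^P=a^P-\gamma^P,\\
\Phi(P)=\int F(\mu^P_t)\,dt+G(\mu^P_T),\qquad J(P)=\E^P\int L(X,u^P)\,dt+\Phi(P).
\end{gather*}
Each $P\in\cA$ defines an admissible control $U=u^P$ with cost $J(P)$. Conversely, given an admissible control, let $P$ be the law of $B+\int_0^\cdot(\beta+U)dt$. Conditional Jensen's inequality shows that the cost of the control is at least $J(P)$. Thus
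\[
V=\inf_{P\in\cA}J(P),
\]
and we refer to elements of $\cA$ as policies. Applying the same Jensen argument to a coin toss at time zero shows that, for bounded progressive $\gamma$,
\begin{equation}\label{convex}
P\mapsto\E^P\int L(X,a^P-\gamma)\,dt\quad\text{is convex on }\cA .
\end{equation}
Sections~\ref{Sstab} and~\ref{Smain} use nothing about $X$ except that it is progressive on $\Omega$.

Besides Pinsker's inequality $\|P-Q\|^2\le2H(P|Q)$, we shall use
\begin{equation}\label{hell}
\E^Qg\le2\E^Pg+2(\sup g)\min\{H(P|Q),H(Q|P)\}\qquad\text{for bounded }g\ge0.
\end{equation}
Indeed, the densities $f_P,f_Q$ satisfy $f_Q\le2f_P+2(\sqrt{f_Q}-\sqrt{f_P})^2$, and either relative entropy dominates $\int(\sqrt{f_Q}-\sqrt{f_P})^2$.

\section{Stability of Best Responses and Sampling Estimates}\label{Sstab}

\subsection{Classical control problems}

The marginal cost that one path imposes on a population using $P\in\cA$ is
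\begin{equation}\label{xiP}
\begin{aligned}
\xi^P&=\int\big[DF(\mu^P_t,X_t)-f^P_t(X_t)\big]dt+DG(\mu^P_T,X_T),\\
f^P_t(y)&=\E^P\big[\nabla L(X_t,u^P_t)\cdot D\beta(X_t,\mu^P_t,y)\big].
\end{aligned}
\end{equation}
The normalization of the derivatives gives $\E^P\xi^P=0$. Since $V\le J(R)\le C$, there is a constant $M=M(K,T)\ge K(T+1)$ such that
\begin{equation}\label{apriori}
J(P)\le V+1\quad\Longrightarrow\quad\E^P\int|u^P|^2dt\le C\ \text{ and }\ |\xi^P|\le M .
\end{equation}
We fix this $M$. A \emph{classical problem} is a pair $(\gamma,\xi)$, where $\gamma$ is progressive with $|\gamma|\le K$ and $\xi$ is $\cF_T$-measurable with $|\xi|\le M$. The task is to minimize
\[
I_{\gamma,\xi}(Q)=\E^Q\Big[\int L(X,a^Q-\gamma)\,dt+\xi\Big]
\]
over $Q\in\cA$. No coefficient of this problem depends on the law.

\begin{lemma}\label{Lbr}
Suppose Assumption~\ref{A1} holds. For each classical problem $(\gamma,\xi)$ there is a progressive control $v$ such that $P^{\gamma,\xi}:=R^{\gamma+v}$ belongs to $\cA$, minimizes $I_{\gamma,\xi}$, and satisfies
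\begin{equation}\label{fourth}
\E^{P^{\gamma,\xi}}\Big(\int|v|^2dt\Big)^2\le C.
\end{equation}
Let $Q\in\cA$, $u=a^Q-\gamma$ and $\eta=I_{\gamma,\xi}(Q)-\min I_{\gamma,\xi}$. Then
\begin{equation}\label{gap}
\frac1{2K}\E^Q\int|u-v|^2dt\le\eta\le\frac K2\E^Q\int|u-v|^2dt .
\end{equation}
If $v'$ is the optimal control of another classical problem $(\gamma',\xi')$, then
\begin{equation}\label{stab}
\E^Q\int|u-v'|^2dt\le C\Big(\eta+\E^Q|\xi'-\xi|^2+\E^Q\int|\gamma'-\gamma|^2(1+|u|^2)\,dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
We suppress the argument $X_t$. Let $\mathsf H(z)=\min_u\{z\cdot u+L(u)\}$. Its minimizer $\hat u(z)$ solves $\nabla L(\hat u)=-z$, is $K$-Lipschitz, and satisfies $|\hat u(0)|\le K^2$. Consider, under $R$, the equation
\[
Y_t=\xi+\int_t^T\big(\gamma\cdot Z+\mathsf H(Z)\big)ds-\int_t^TZ\cdot dW .
\]
The terminal value is bounded, and the driver is continuous in $z$ and bounded by $C(1+|z|^2)$. By the existence theorem for quadratic backward equations, there is a solution with $|Y|\le C$ for which $\int Z\cdot dW$ is a BMO martingale; see \cite{Kobylanski} and \cite[Chapter 7]{Zhang}. Put $v=\hat u(Z)$. Stochastic exponentials of continuous BMO martingales are uniformly integrable \cite{Kazamaki}, so $R^{\gamma+v}$ is a probability measure.

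Under $Q$, with $B=W-\int_0^\cdot a^Qdt$, we have
\begin{equation}\label{ito}
dY=\big(\Gamma-L(u)\big)dt+Z\cdot dB,\qquad\Gamma:=L(u)-L(v)-\nabla L(v)\cdot(u-v),
\end{equation}
and $|u-v|^2/(2K)\le\Gamma\le K|u-v|^2/2$. Since $Y$ is bounded, localization gives $\E^Q\int\Gamma\,dt<\infty$. Hence $v$ and $Z$ are square integrable under $Q$, and
\[
I_{\gamma,\xi}(Q)=Y_0+\E^Q\int\Gamma\,dt.
\]
Under $R^{\gamma+v}$, equation \eqref{ito} holds with $u=v$ and $\Gamma=0$. Localization now gives $\E[\int_t^T|v|^2ds\,|\,\cF_t]\le C$. This shows that $R^{\gamma+v}$ is in $\cA$ and has cost $Y_0$, which proves optimality and \eqref{gap}. It also gives \eqref{fourth}, because $(\int|v|^2dt)^2=2\int|v_t|^2\int_t^T|v_s|^2ds\,dt$.

For \eqref{stab}, put $y=Y'-Y$, $z=Z'-Z$ and $\delta=\gamma'-\gamma$. Define $\Gamma'$ as in \eqref{ito}, with the same $u$ and with $v'$ in place of $v$. Under $Q$,
\[
dy=(\Gamma'-\Gamma-\delta\cdot Z')\,dt+z\cdot dB .
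\]
Since $|v-v'|\le K|z|$, we have
\[
|\Gamma'-\Gamma|\le2K^2\Gamma+K^3|z|^2,\qquad|Z|^2\le C(1+|u|^2+\Gamma).
\]
Let $\varphi(y)=\cosh(4K^3y)-1$. Then $\frac12\varphi''-K^3|\varphi'|\ge\frac14\varphi''\ge2$. On the bounded range of $y$ we have $|\varphi'|\le C$ and $|\varphi'|^2\le C\varphi\le C y^2$, with possibly different constants. As $|\delta|\le2K$, it follows that
\[
|\varphi'(y)|\,|\delta|\,|Z'|\le C\varphi(y)+|\delta|^2|Z|^2+|z|^2 .
\]
Let $\Delta$ be the bracket on the right of \eqref{stab}. It\^o's formula and $\E^Q\int\Gamma\,dt=\eta$ give
\[
\E^Q\varphi(y_t)+\E^Q\int_t^T|z|^2ds\le C\Delta+C\int_t^T\E^Q\varphi(y_s)\,ds .
\]
By Gronwall's inequality, $\E^Q\int|z|^2dt\le C\Delta$. The bound $|u-v'|^2\le4K\Gamma+2K^2|z|^2$ now yields \eqref{stab}.
\end{proof}

The next lemma says that a near minimizer of $J$ nearly solves its own linearized problem. It spares us an existence theorem.

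\begin{lemma}\label{Lfoc}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. If $s\in(0,1]$ and $J(P)\le V+s^2$, then
\[
I_{\gamma^P,\xi^P}(P)-\min I_{\gamma^P,\xi^P}\le Cs .
\]
\end{lemma}

\begin{proof}
Write $I=I_{\gamma^P,\xi^P}$, let $Q$ be its minimizer with control $v$, and let $P_s=(1-s)P+sQ$. By \eqref{taylor},
\[
\delta_t:=\gamma^{P_s}_t-\gamma^P_t=s\int D\beta(X_t,\mu^P_t,y)\,\mu^Q_t(dy)+O(s^2)
\]
uniformly. By \eqref{convex},
\[
J(P_s)\le(1-s)\E^P\int L(X,u^P-\delta)\,dt+s\,\E^Q\int L(X,v-\delta)\,dt+\Phi(P_s).
\]
We expand the three terms using \eqref{taylor}, \eqref{apriori} and \eqref{fourth}:
\begin{align*}
\E^P\int L(X,u^P-\delta)\,dt&\le\E^P\int L(X,u^P)\,dt-s\,\E^Q\int f^P_t(X_t)\,dt+Cs^2,\\
\E^Q\int L(X,v-\delta)\,dt&\le\E^Q\int L(X,v)\,dt+Cs,\\
\Phi(P_s)&\le\Phi(P)+s\,\E^Q\Big[\int DF(\mu^P_t,X_t)\,dt+DG(\mu^P_T,X_T)\Big]+Cs^2 .
\end{align*}
Since $\E^P\xi^P=0$, we obtain $V\le J(P)+s\big(I(Q)-I(P)\big)+Cs^2$. The claim follows.
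\end{proof}

\subsection{A sampling estimate that does not depend on the dimension}

Bias bounds of order $1/n$ for smooth functions of an empirical measure are well known; see for example \cite{CST}. We also need to control the derivative, which is only Lipschitz in total variation.

\begin{lemma}\label{Lmc}
Let $f$ be $K$-smooth, and let $\nu$ be the empirical measure of $n$ independent points $Y_1,\dots,Y_n$ with law $\mu$. For every $y$,
\[
\E|f(\nu)-f(\mu)|^2+\E|Df(\nu,y)-Df(\mu,y)|^2\le C/n .
\]
The same holds if one of the $Y_i$ is replaced by a fixed point.
\end{lemma}

\begin{proof}
Changing one point changes $f(\nu)$ and $Df(\nu,y)$ by at most $2K/n$. This reduces the last assertion to the first. By the Efron--Stein inequality, summed over coordinates, it also bounds both variances by $2K^2/n$.

To bound the biases, let $f_t(\rho)=f((1-t)\rho+t\delta_y)$ for $t\in[0,1]$, and let $\rho_s=(1-t)((1-s)\mu+s\nu)+t\delta_y$. Then
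\[
f_t(\nu)-f_t(\mu)=\frac{1-t}n\sum_{i=1}^n\int_0^1\Big[Df(\rho_s,Y_i)-\int Df(\rho_s,y')\mu(dy')\Big]ds .
\]
In the $i$th bracket, replace $Y_i$ inside $\rho_s$ by an independent copy. The bracket becomes centered and changes by at most $4K/n$. Hence $|\E f_t(\nu)-f_t(\mu)|\le4K/n$. Taking $t=0$ bounds the bias of $f(\nu)$.

By \eqref{taylor}, $Df(\rho,y)$ is within $2Kt$ of $(f_t(\rho)-f_0(\rho))/t$ for every $\rho$. Therefore
\[
|\E Df(\nu,y)-Df(\mu,y)|\le4Kt+\frac{8K}{nt},
\]
and we take $t=n^{-1/2}$.
\end{proof}

\section{Sequential Best Response and Global Near Optimality}\label{Smain}

\subsection{The scheme}

Start with $\gamma^0=0$ and $\xi^0=0$. Let $v^j$ be the optimal control of the classical problem $(\gamma^j,\xi^j)$, and let $P_j=P^{\gamma^j,\xi^j}$. Round $j=1,2,\dots$ has two steps.

\medskip\noindent\textbf{Report.} Draw independently a path $w^j\sim P_{j-1}$, a uniform time $\tau_j\in[0,T]$ and a standard Gaussian vector $g_j\in\RR^q$. With $X^j=X(w^j)$, record $(w^j,\tau_j,\zeta_j)$, where
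\[
\zeta_j=\nabla L\big(X^j_{\tau_j},v^{j-1}_{\tau_j}(w^j)\big)+g_j .
\]

\noindent\textbf{Update.} Let $\nu^j_t=\frac1j\sum_{i\le j}\delta_{X^i_t}$, and let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Set $\gamma^j_t=\beta(X_t,\nu^j_t)$ and
\begin{equation}\label{update}
\xi^j=\Big[\int DF(\nu^j_t,X_t)\,dt+DG(\nu^j_T,X_T)-\frac Tj\sum_{i\le j}\zeta_i\cdot D\beta\big(X^i_{\tau_i},\nu^j_{\tau_i},X_{\tau_i}\big)\Big]_M .
\end{equation}

Thus $(\gamma^j,\xi^j)$ is a function of the first $j$ reports. By \eqref{stab}, applied with $Q=P^{\gamma,\xi}\sim R$, the optimal control depends continuously on $(\gamma,\xi)$ for convergence in measure. We may therefore take $v^j$ jointly measurable in the reports, the time and the path.

\begin{remark}
Problem $(\gamma^j,\xi^j)$ is Markovian in $X$ and one scalar variable, the cost accumulated so far. If $\beta$ does not depend on the law, the sum in \eqref{update} vanishes and the truncation is inactive, so the scalar variable is not needed. The noise $g_j$ is added on purpose: it makes the reports produced by two nearby controls close in relative entropy.
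\end{remark}

\subsection{Global near optimality with polynomial probability}

\begin{theorem}\label{Tmain}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. There are constants $C$ and $m$, depending only on $K$ and $T$, such that for every $n\ge2$,
\[
\mathbb P\big(J(P_n)\le V+Cn^{-1/2}\big)\ge n^{-m}.
\]
\end{theorem}

\begin{proof}
Fix $P\in\cA$ with $J(P)\le V+n^{-2}$. Let $\Pi$ be the law of the first $n$ reports. Let $\Pi^*$ be the law under which the reports are independent, with $w^i\sim P$, $\tau_i$ uniform and
\[
\zeta_i=p_i+g_i,\qquad p_i:=\nabla L\big(X^i_{\tau_i},u^P_{\tau_i}(w^i)\big),
\]
where $w^i,\tau_i,g_i$ are again independent and $g_i$ is standard Gaussian. Write $\E^*$ for expectation under $\Pi^*$. Under both laws, $\gamma^j,\xi^j,v^j$ and $P_j$ denote the same functions of the reports. The same is true of
\begin{equation}\label{ej}
e_j=\E^P\Big[|\xi^j-\xi^P|^2+\int\Big(|\gamma^j-\gamma^P|^2(1+|u^P|^2)+|v^j-u^P|^2\Big)dt\Big],
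\end{equation}
where $\E^P$ acts on the coordinate path only.

\medskip\noindent\textbf{Step 1: $e_0\le C$, and $\E^*e_j\le C/j$ for $1\le j\le n$.}
Fix the coordinate path. Under $\Pi^*$ the points $X^i_t$ are independent with law $\mu^P_t$. Lemma~\ref{Lmc} gives $\E^*|\gamma^j_t-\gamma^P_t|^2\le C/j$.

We claim that also $\E^*|\xi^j-\xi^P|^2\le C/j$. Since $|\xi^P|\le M$, we may ignore the truncation. The terms with $DF$ and $DG$ are covered by Lemma~\ref{Lmc}. For the remaining term, put
\[
A_i=D\beta(X^i_{\tau_i},\nu^j_{\tau_i},X_{\tau_i}),\qquad\bar A_i=D\beta(X^i_{\tau_i},\mu^P_{\tau_i},X_{\tau_i}).
\]
The difference to be estimated is
\[
\frac Tj\sum_{i\le j}g_i\cdot A_i+\frac Tj\sum_{i\le j}p_i\cdot(A_i-\bar A_i)+\Big(\frac Tj\sum_{i\le j}p_i\cdot\bar A_i-\int f^P_t(X_t)\,dt\Big).
\]
By \eqref{apriori}, $\E^*|p_i|^2\le C$. We treat the three terms in order.
\begin{itemize}
\item The $g_i$ are independent of all the $A_k$, so the first term has second moment at most $T^2K^2/j$.
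\item Conditioning on $(w^i,\tau_i)$ and using the last assertion of Lemma~\ref{Lmc}, we get $\E^*|p_i\cdot(A_i-\bar A_i)|^2\le C/j$. The same bound follows for the average.
\item The third term is an average of $j$ independent centered variables with variance at most $C$.
\end{itemize}
This proves the claim.

Now apply \eqref{stab} with $Q=P$, $(\gamma,\xi)=(\gamma^P,\xi^P)$ and $(\gamma',\xi')=(\gamma^j,\xi^j)$. Lemma~\ref{Lfoc} gives $\eta\le C/n$. The two estimates above hold for every coordinate path, so Fubini's theorem and \eqref{apriori} give $\E^*e_j\le C/j$. The bound $e_0\le C$ follows from \eqref{stab} directly.

\medskip\noindent\textbf{Step 2: change of measure.}
By \eqref{ent},
\begin{equation}\label{Hj}
H(P|P_j)=\frac12\E^P\int|\gamma^P+u^P-\gamma^j-v^j|^2dt\le e_j .
\end{equation}
Two Gaussian laws with identity covariance have relative entropy equal to half the squared distance between their means. Hence, given the first $j$ reports, the relative entropy of the next report under $\Pi^*$ with respect to its law under $\Pi$ is
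\[
H(P|P_j)+\frac1{2T}\E^P\int|\nabla L(X,u^P)-\nabla L(X,v^j)|^2dt\le Ce_j .
\]
The chain rule and Step 1 give
\[
H(\Pi^*|\Pi)\le C\sum_{j=0}^{n-1}\E^*e_j\le C\log n .
\]
By Markov's inequality, the event $A=\{e_n\le C/n\}$ has $\Pi^*(A)\ge\frac12$ for a suitable $C$. The data processing inequality gives
\[
H(\Pi^*|\Pi)\ge\Pi^*(A)\log\frac1{\Pi(A)}-\log2.
\]
Therefore $\Pi(A)\ge n^{-m}$ with $m=m(K,T)$.

\medskip\noindent\textbf{Step 3: the cost on $A$.}
By \eqref{Hj} and Pinsker's inequality, $\|P-P_n\|\le Cn^{-1/2}$ on $A$. Hence
\[
|\Phi(P_n)-\Phi(P)|+\sup|\gamma^{P_n}-\gamma^P|\le Cn^{-1/2}.
\]
Since $I_{\gamma^n,\xi^n}(P_n)\le I_{\gamma^n,\xi^n}(P)$, inequality \eqref{pert} gives
\begin{align*}
\E^{P_n}\int L(X,v^n)\,dt&\le\E^P\int L(X,u^P+\gamma^P-\gamma^n)\,dt+M\|P-P_n\|\\
&\le\E^P\int L(X,u^P)\,dt+Cn^{-1/2}.
\end{align*}
By \eqref{hell}, $\E^{P_n}\int|\gamma^n-\gamma^P|^2dt\le C/n$. Thus $u^{P_n}-v^n=\gamma^n-\gamma^{P_n}$ has $L^2$ norm at most $Cn^{-1/2}$ under $P_n$. Using \eqref{pert} again, together with \eqref{fourth}, we conclude that $J(P_n)\le J(P)+Cn^{-1/2}$ on $A$.
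\end{proof}

\begin{corollary}\label{Cred}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. There are $C$ and $p$, depending only on $K$ and $T$, with the following property. For $\epsilon\in(0,1)$, by solving at most $C\epsilon^{-p}$ classical problems and simulating at most $C\epsilon^{-p}$ of their optimal paths, one obtains with probability at least $3/4$ a policy $\hat P$ and a number $\hat V$ such that
\[
J(\hat P)\le V+\epsilon,\qquad|\hat V-V|\le\epsilon .
\]
\end{corollary}

\begin{proof}
Take $n$ of order $\epsilon^{-2}$ and run the scheme $\lceil8n^m\rceil$ times independently. With probability at least $1-e^{-8}$, some output is $\epsilon/2$-optimal.

To estimate the cost of an output $P_n$, form the empirical flow $\rho$ of $k$ paths drawn from $P_n$. Substitute it in $F$ and $G$, and average $\int L(X,v^n+\gamma^n-\beta(X,\rho))\,dt$ over $k$ further paths. By Lemma~\ref{Lmc}, \eqref{pert} and \eqref{fourth}, the mean absolute error is at most $Ck^{-1/2}$. Take $k$ of order $\epsilon^{-2}$ and use the median of $C\log n$ repetitions. Then all the estimates are within $\epsilon/4$ of their targets with probability at least $15/16$. Return the policy with the smallest estimate, together with that estimate.
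\end{proof}

\subsection{All equilibria of a mean field game}

Let $c(x',\mu)$ and $c_T(x',\mu)$ be Borel and $K$-smooth in $\mu$ for every $x'$. In this subsection only, replace \eqref{xiP} and \eqref{update} by
\[
\xi^P=\int c(X_t,\mu^P_t)\,dt+c_T(X_T,\mu^P_T),\qquad
\xi^j=\int c(X_t,\nu^j_t)\,dt+c_T(X_T,\nu^j_T).
\]
A policy $P\in\cA$ is an \emph{$\epsilon$-equilibrium} if $I_{\gamma^P,\xi^P}(P)\le\min I_{\gamma^P,\xi^P}+\epsilon$. It is an \emph{equilibrium} if this holds with $\epsilon=0$.

\begin{theorem}\label{Tgame}
Suppose Assumption~\ref{A1} holds, $\beta$ satisfies Assumption~\ref{A2}, and $c,c_T$ are as above. There are $C,m,p$, depending only on $K$ and $T$, such that for $n\ge2$ and $\epsilon\in(0,1)$:
\begin{itemize}
\item[(i)] Every equilibrium $P$ satisfies $\mathbb P(\|P-P_n\|\le Cn^{-1/2})\ge n^{-m}$.
\item[(ii)] The set of equilibria can be covered by $C\epsilon^{-2m}$ total variation balls of radius $\epsilon$.
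\item[(iii)] From at most $C\epsilon^{-p}$ classical problems and simulated paths one obtains a list of policies such that, with probability at least $3/4$, each member is an $\epsilon$-equilibrium and each equilibrium is within $\epsilon$ of a member in total variation.
\end{itemize}
\end{theorem}

\begin{proof}
For an equilibrium $P$ we have $\E^P\int|u^P|^2dt\le C$, and \eqref{stab} applies with $\eta=0$. The bound on $\xi^j-\xi^P$ now follows at once from Lemma~\ref{Lmc}. Steps 1 and 2 above therefore show that $A=\{e_n\le C/n\}$ has probability at least $n^{-m}$. On $A$ we have $\|P-P_n\|\le r_n:=Cn^{-1/2}$, which proves (i).

For equilibria at mutual distances greater than $2r_n$, the events in (i) are disjoint. A maximal family of such equilibria thus has at most $n^m$ members, and it is a $2r_n$-net. This proves (ii).

For (iii), make $\lceil n^m\log(8n^m)\rceil$ runs. With probability at least $7/8$, the event $A$ of every member of the net occurs in some run. It remains to discard bad outputs. Define the residual
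\[
\mathsf r=\E^{P_n}\Big[|\xi^n-\xi^{P_n}|^2+\int|\gamma^n-\gamma^{P_n}|^2(1+|v^n|^2)\,dt\Big].
\]
Apply \eqref{stab} with $Q=P_n$, $(\gamma,\xi)=(\gamma^n,\xi^n)$ and $(\gamma',\xi')=(\gamma^{P_n},\xi^{P_n})$, and then \eqref{gap} for the second problem. This shows that $P_n$ is a $C\mathsf r$-equilibrium.

Next, let $g$ be the random variable inside the expectation defining $\mathsf r$, with $(\gamma^P,\xi^P)$ in place of $(\gamma^{P_n},\xi^{P_n})$. On $A$ we have $\E^Pg\le C/n$, while $\E^{P_n}g^2\le C$ by \eqref{fourth}. Applying \eqref{hell} to $g\wedge\sqrt n$ gives $\E^{P_n}g\le Cn^{-1/2}$. The two pairs of data differ uniformly by at most $Cn^{-1/2}$, so $\mathsf r\le C_1n^{-1/2}$ on $A$, for some $C_1=C_1(K,T)$.

As in Corollary~\ref{Cred}, polynomially many paths estimate all the residuals to within $C_1n^{-1/2}$, with probability at least $7/8$. Keep the outputs whose estimated residual is at most $2C_1n^{-1/2}$, and take $n$ of order $\epsilon^{-2}$.
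\end{proof}

\section{Discrete-Time Implementation at a Cost Polynomial in the Dimension and the Accuracy}

We return to the control problem. When the control cost is quadratic, classical problems can be solved by simulation, as in path integral control \cite{Kappen}. Combined with a time discretization, as in \cite{PY}, this turns Corollary~\ref{Cred} into a complete algorithm.

\begin{assumption}\label{A3}
We have $L(x',u)=\frac12|u|^2$, and $b_0,\sigma$ are $K$-Lipschitz. For some $\Lambda\ge1$, we have $|b_0(x)|+|\sigma(x)|\le\Lambda$ at the initial point, and $\beta,F,G$ are $\Lambda$-Lipschitz in the state and in the Wasserstein distance $W_1$.
\end{assumption}

An \emph{operation} is any of the following: an arithmetic operation, comparison, exponential or logarithm of real numbers; a draw of a scalar uniform or Gaussian variable; or an evaluation of one of $b_0,\sigma,\beta,F,G,D\beta,DF,DG$, with a finitely supported measure argument.

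\begin{theorem}\label{Tpoly}
Suppose Assumptions~\ref{A2} and~\ref{A3} hold. There are $C$ and $p$, depending only on $K$ and $T$, and a randomized algorithm with the following property. For $\epsilon\in(0,1)$ it performs at most $C(dq\Lambda/\epsilon)^p$ operations. With probability at least $3/4$, it returns a number $\hat V$ and a finite description of a policy $\hat P$ for the continuous-time problem such that
\[
|\hat V-V|\le\epsilon,\qquad J(\hat P)\le V+\epsilon .
\]
\end{theorem}

The description is a list of $O(\epsilon^{-2})$ reports on a time grid. It determines the policy through \eqref{gibbs} and \eqref{drift} below.

\begin{proof}
By \eqref{ent}, $I_{\gamma,\xi}(Q)=H(Q|R^\gamma)+\E^Q\xi$. The unique minimizer is therefore
\begin{equation}\label{gibbs}
P^{\gamma,\xi}=\mathcal Z^{-1}e^{-\xi}R^\gamma,\qquad\mathcal Z=\E^{R^\gamma}e^{-\xi}\in[e^{-M},e^M].
\end{equation}
It lies in the set $\cA_2$ of laws with $\E^R(dP/dR)^2\le e^{4M+K^2T}$.

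\medskip\noindent\textbf{Step 1: time discretization.}
Let $t_k=kh$, where $T/h$ is an integer. Let $X^h$ be the Euler scheme for $dX=b_0(X)dt+\sigma(X)dW$, held constant on each $[t_k,t_{k+1})$. Define $J^h$, $\Phi^h$ and $V^h$ with $X^h$ in place of $X$. Theorem~\ref{Tmain} applies to both models with the same constants. In particular, $V=\inf_{\cA_2}J$ and $V^h=\inf_{\cA_2}J^h$.

The standard strong error estimate gives $\sup_t\E^R|X_t-X^h_t|^4\le C\Lambda^4h^2$. Its constant is independent of $d$ and $q$, as is the Burkholder--Davis--Gundy constant for Euclidean norms. By Cauchy--Schwarz, $\sup_t\E^P|X_t-X^h_t|^2\le C\Lambda^2h$ for $P\in\cA_2$. Such a $P$ also satisfies $\E^P\int|a^P|^2dt\le C$. Assumption~\ref{A3} and \eqref{pert} now give
\[
|V-V^h|\le\sup_{\cA_2}|J-J^h|\le C\Lambda^2\sqrt h .
\]
Choose $h$ of order $\epsilon^2\Lambda^{-4}$ so that this is at most $\epsilon/4$. It then suffices to solve the Euler model to accuracy $\epsilon/2$.

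\medskip\noindent\textbf{Step 2: one run.}
In the Euler model, $\gamma^j$ is constant on each grid interval and depends only on earlier increments of $W$. Likewise, $\xi^j$ depends only on the grid increments. The increments can be simulated recursively under $R^{\gamma^j}$. Accepting them with probability $e^{-\xi^j-M}\ge e^{-2M}$ gives an exact sample under $P_j$. Given the increments, the path consists of Brownian bridges, so it can also be sampled at the reporting time.

Write $(\gamma,\xi)=(\gamma^j,\xi^j)$ and $B=W-\int_0^\cdot\gamma\,dt$. For $t\in[t_k,t_{k+1})$ and a given past up to $t_k$, the martingale $\E^{R^\gamma}[e^{-\xi}|\cF_t]$ is the heat semigroup applied to a bounded function and evaluated at $B_t-B_{t_k}$. By Girsanov's theorem, $v^j$ is its logarithmic gradient:
\begin{equation}\label{drift}
v^j_t=\frac{\E^{R^\gamma}\big[e^{-\xi}(B_{t_{k+1}}-B_t)\,\big|\,\cF_t\big]}{(t_{k+1}-t)\,\E^{R^\gamma}\big[e^{-\xi}\,\big|\,\cF_t\big]} .
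\end{equation}
Replace both expectations by averages over $r$ simulated continuations. Since $|\xi|\le M$, the mean error is at most $C\sqrt{q/(r(t_{k+1}-t))}$. Averaged over a uniform time, it is at most $C\sqrt{q/(rh)}$.

The report adds a standard Gaussian vector to this estimate. By Pinsker's inequality, the law of each report therefore changes by at most $C\sqrt{q/(rh)}$ in total variation. Choose $r$ so that $Cn\sqrt{q/(rh)}\le\frac12n^{-m}$. The implemented run then satisfies $J^h(P_n)\le V^h+Cn^{-1/2}$ with probability at least $\frac12n^{-m}$.

\medskip\noindent\textbf{Step 3: selection.}
Write $(\gamma,\xi)=(\gamma^n,\xi^n)$, and let $\bar\gamma=\gamma^{P_n}$, computed in the Euler model. By \eqref{ent} and \eqref{gibbs},
\[
J^h(P_n)=\Phi^h(P_n)-\log\mathcal Z+\E^{P_n}\Big[-\xi+\int(\gamma-\bar\gamma)\cdot dW-\frac12\int\big(|\gamma|^2-|\bar\gamma|^2\big)dt\Big].
\]
All the integrals are finite sums. In $\Phi^h$ and $\bar\gamma$, replace the marginal laws by the empirical flow of $\ell$ samples. By Lemma~\ref{Lmc}, this causes a mean error of at most $C\ell^{-1/2}$. Here we use that
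\[
\Big|\E^{P_n}\int\delta\cdot dW\Big|=\Big|\E^{P_n}\int\delta\cdot a^{P_n}dt\Big|\le C\|\delta\|_2
\]
for bounded progressive $\delta$. The remaining expectations, including $\mathcal Z$, have integrands with second moments at most $C$. They are estimated to the same accuracy from $\ell$ further samples each.

We now restart and select as in Corollary~\ref{Cred}, with $n$ and $\ell$ of order $\epsilon^{-2}$. The success probability is at least $1-e^{-4}-1/16>7/8$. The numbers $1/h$, $n$, $r$, $\ell$ and the number of runs are polynomial in $q\Lambda/\epsilon$. Hence the expected number of operations is at most $C(dq\Lambda/\epsilon)^p$. Halting at eight times this bound leaves a success probability of at least $3/4$.
\end{proof}

\section{Near Optimality of the Computed Policies for $N$-Particle Systems}

In the $N$-particle problem, agent $i$ follows \eqref{model} with its own independent Brownian motion $B^i$ and control $U^i$, and $\cL(X_t)$ is replaced by $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$. The cost is
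\[
\E\Big[\frac1N\sum_{i=1}^N\int L(X^i,U^i)\,dt+\int F(\mu^N_t)\,dt+G(\mu^N_T)\Big].
\]
Let $V^N$ be its infimum over all centralized admissible controls, and put $W^i=B^i+\int_0^\cdot(\beta(X^i,\mu^N)+U^i)\,dt$.

A policy $P\in\cA$ is adopted by the agents through
\[
U^i_t=a^P_t(W^i)-\beta(X^i_t,\mu^N_t),
\]
realized on $\Omega^N$ under $P^{\otimes N}$. Each agent uses only its own driving path and the shared mean field. Denote the resulting cost by $J^N(P)$.

The exponent below is not meant to be sharp; see \cite{DDJ,Munoz} for sharp rates in other settings. What we need is a bound that does not depend on the dimension. The proof uses the conditioning argument of \cite{RT}.

\begin{theorem}\label{TN}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Then $|V^N-V|\le CN^{-1/8}$. If $J(P)\le V+\epsilon$ with $\epsilon\le1$, then
\[
J^N(P)\le V^N+\epsilon+CN^{-1/8}.
\]
\end{theorem}

\begin{proof}
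Lemma~\ref{Lmc}, \eqref{pert} and \eqref{apriori} give $J^N(P)\le J(P)+CN^{-1/2}$. It remains to show that $V\le V^N+CN^{-1/8}$. We may assume $N\ge16$, and we put $n=\lfloor N^{1/4}\rfloor$.

Consider a centralized control of cost at most $V^N+1$. Relabel the agents at random and project the drifts on the filtration $(\cF_t)$ of $(W^1,\dots,W^N)$. This does not increase the cost. It produces an exchangeable law $\mathbf P$ on $\Omega^N$, with drifts $a^i$, such that
\[
H(\mathbf P|R^{\otimes N})=\frac N2\E\int|a^1|^2dt\le CN.
\]

Let $S_k$ consist of the last $k$ paths, let $Q_k$ be the law of $W^1$ given $S_k$, and put $h_k=\E H(Q_k|R)$. By convexity the $h_k$ are nondecreasing, and by the chain rule $\sum_{k<N}h_k=H(\mathbf P|R^{\otimes N})$. Since $n^3\le N/2$, we get $h_{n^3}\le C$. Hence some $k\in\{0,n,\dots,n^3-n\}$ satisfies $h_{k+n}-h_k\le C/n^2$. Fix this $k$ and write $Q=Q_k$. Then
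\begin{equation}\label{pin}
\E H\big(\cL(W^1,\dots,W^n|S_k)\,\big|\,Q^{\otimes n}\big)=\sum_{i<n}(h_{k+i}-h_k)\le C/n .
\end{equation}

Let $f$ be one of $F$, $G$, $\beta(X^1_t,\cdot)$, and let $\rho_t$ be the empirical measure of $X^2_t,\dots,X^n_t$. By \eqref{pin}, \eqref{hell} and Lemma~\ref{Lmc}, $\E|f(\rho_t)-f(\mu^Q_t)|^2\le C/n$.

By exchangeability, $\rho_t$ can also be regarded as a sample drawn without replacement from agents $2,\dots,N$. Such a sample can be coupled to agree with a sample drawn with replacement, except with probability at most $n^2/N\le1/n$. Lemma~\ref{Lmc}, applied given all the paths, thus yields $\E|f(\rho_t)-f(\mu^N_t)|^2\le C/n$. Consequently,
\begin{equation}\label{fields}
\E|f(\mu^N_t)-f(\mu^Q_t)|^2\le C/n .
\end{equation}

Given $S_k$, the law of the first $N-k$ paths has finite entropy. Let $\tilde a^i$ be its drifts. These are the drifts in the filtration $\cF_t\vee\sigma(S_k)$, so $a^1_t=\E[\tilde a^1_t|\cF_t]$. The chain rule gives $(N-k)\E\int|\tilde a^1|^2dt\le N\E\int|a^1|^2dt$. Therefore
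\begin{equation}\label{drifts}
\E\int|\tilde a^1-a^1|^2dt=\E\int\big(|\tilde a^1|^2-|a^1|^2\big)dt\le\frac{Ck}{N-k}\le\frac Cn .
\end{equation}

Given $S_k$, the process $W^1$ has law $Q$ and drift $\tilde a^1$. It defines an admissible McKean--Vlasov control, and so
\[
V\le\E\Big[\int L\big(X^1_t,\tilde a^1_t-\beta(X^1_t,\mu^Q_t)\big)dt+\Phi(Q)\Big].
\]
By \eqref{pert}, \eqref{fields} and \eqref{drifts}, the right side exceeds the cost of $\mathbf P$ by at most $Cn^{-1/2}$.
\end{proof}

Under the assumptions of Theorem~\ref{Tpoly}, one computation of polynomial cost thus gives a $2\epsilon$-optimal policy for the centralized problem, simultaneously for all $N\ge C\epsilon^{-8}$.

\section{Lower Bounds: The Role of the Assumptions}\label{Slower}

Take $d=q=1$, $T=1$, $x=0$ and $b_0=\beta=F=0$. An algorithm knows everything except $G$. A \emph{query} at a measure $\mu$ of its choice returns $G(\mu)$ and the whole function $DG(\mu,\cdot)$. The algorithm may be randomized and adaptive. For every $G$ in a given class, it must return $V$ to within $\epsilon$ with probability at least $3/4$. We count queries in the worst case. In each class below, $G$ is also required to be $K$-Lipschitz in $W_1$.

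\begin{theorem}\label{Tlower}
In each of the following cases there are $K,c,\kappa>0$ such that, for all small $\epsilon$, at least $\exp(c\epsilon^{-\kappa})$ queries are necessary.
\begin{itemize}
\item[(i)] \emph{Less smoothness:} $dX=U\,dt+dB$, $L=\frac12u^2$, and $G$ satisfies the definition of $K$-smoothness with $\|\mu-\nu\|^\theta$ in place of $\|\mu-\nu\|$ in \eqref{smooth}, for a fixed $\theta\in(0,1)$.
\item[(ii)] \emph{No uniform convexity:} $dX=U\,dt+dB$, $L=0$, $U$ takes values in $[-1,1]$ (or in $\RR$), and $G$ is $K$-smooth.
\item[(iii)] \emph{No noise:} $dX=U\,dt$, $L=\frac12u^2$, and $G$ is $K$-smooth.
\end{itemize}
In addition:
\begin{itemize}
\item[(iv)] For every integer $k\ge1$ there are $K,c>0$ such that, when $dX=U\,dt+dB$, $L=\frac12u^2$ and $G$ is $K$-smooth, at least $c\epsilon^{-k/2}$ queries are necessary for all small $\epsilon$.
\end{itemize}
\end{theorem}

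\begin{proof}
We hide a bump, following the classical method of \cite{NY}. Suppose that a cost $G_0$ has value $0$, and that there are $\mathsf n$ perturbations of it with disjoint closed supports, each having value at most $-3\epsilon$. If the algorithm makes at most $\mathsf q$ queries on $G_0$, then some support is queried with probability at most $\mathsf q/\mathsf n$. Unless that support is queried, the algorithm returns the same answer for $G_0$ and for the corresponding perturbation. No answer is correct for both. Hence $\mathsf q\ge\mathsf n/2$.

Let $\pi$ be the standard Gaussian law, except in (iii), where it is uniform on $[0,1]$. Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|,|\psi'|\le1$. For an integer $k$ and $0\le i<k$, let $\psi_i(y)=\psi(ky-i)$. Put
\[
z(\mu)=\Big(\frac1k\int\psi_i\,d(\mu-\pi)\Big)_{i<k}\in\RR^k .
\]
The map $y\mapsto k^{-1}(\psi_i(y))_i$ is bounded by $1$ and is $1$-Lipschitz, since the $\psi_i$ have disjoint supports. For $z_0\in\RR^k$, $\rho\in(0,1]$ and $\theta\in(0,1]$, consider the bump
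\begin{equation}\label{bump}
\mu\mapsto-\rho^{1+\theta}\Big(1-\frac{|z(\mu)-z_0|^2}{\rho^2}\Big)_+^2 .
\end{equation}
It is bounded and $W_1$-Lipschitz, and its derivative is bounded and $\theta$-H\"older in total variation. All these constants are absolute. We take $\theta=1$ except in (i).

For $s\in\{-1,1\}^k$ and $0<r\le1/10$, define the probability measure
\[
\mu_s(dy)=\pi(dy)+r\sum_is_i\psi_i(y)\,dy .
\]
Then $z(\mu_s)=c_0rk^{-2}s$ with $c_0=\int\psi^2$, and $H(\mu_s|\pi)\le5r^2$. By the Gilbert--Varshamov bound, there are at least $e^{k/8}$ sign vectors at mutual Euclidean distance at least $\sqrt k$. With $\rho=c_0rk^{-3/2}/3$, the bumps centered at the corresponding points $z(\mu_s)$ have disjoint supports. For (i)--(iii) it therefore suffices to show that each bump lowers the value by at least a constant times a fixed negative power of $k$. We can then take $k\ge c\epsilon^{-\kappa}$.

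(i) Take $G_0=0$. The policy $\frac{d\mu_s}{d\pi}(W_1)R$ reaches $\mu_s$ at control cost $H(\mu_s|\pi)$. Choose $r=c'k^{-3/(1-\theta)}$ with $c'$ small. Then $5r^2\le\rho^{1+\theta}/2$, so the perturbed value is at most $-\rho^{1+\theta}/2$.

(ii) Take $G_0=0$ and $r=c'/k$. For small $c'$, the density $d\mu_s/d\pi$ is at least $\frac12$ and is $\frac12$-Lipschitz. The drift of the policy in (i) is the logarithmic derivative of the heat flow of this density, so it is bounded by $1$. The perturbed value is $-\rho^2$.

(iii) Take $G_0(\mu)=-\frac12\int(y^2\wedge1)\,\mu(dy)$ and $r=1/10$. Since $\int U^2dt\ge X_1^2$, the value for $G_0$ is $0$. A constant velocity drawn at time zero from $\mu_s$ has perturbed cost $-\rho^2$.

(iv) Fix $k$ and let $\mathcal I(z_0)=\inf\{H(\mu|\pi):z(\mu)=z_0\}$. This is the Legendre transform of the logarithmic moment generating function of a bounded centered random vector with nondegenerate covariance. Hence $\mathcal I$ is smooth near $0$, where the infimum is attained by exponential tilts of $\pi$.

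Let $\chi:\RR^k\to[0,1]$ be a smooth cutoff, supported in that neighborhood and equal to $1$ on a small ball. Put $G_0(\mu)=-(\chi\mathcal I)(z(\mu))$. This function is $K$-smooth and $K$-Lipschitz in $W_1$ for some $K=K(k)$. The least control cost of reaching $\mu$ is $H(\mu|\pi)$. So the value for $G_0$ is $0$, and every point of the ball equals $z(\mu^P_1)$ for some optimal $P$. The ball contains $c\rho^{-k}$ centers of disjoint bumps \eqref{bump}, and each lowers the value to $-\rho^2$. Take $\rho^2=3\epsilon$.
\end{proof}

\begin{remark}
The problems in case (ii), with actions in $[-1,1]$, satisfy all the assumptions of \cite{PY}, including non-degeneracy. Thus no choice of finite model, and no other method based on evaluating the data, has polynomial complexity on that whole class.
\end{remark}

\section{Conclusion}

For McKean--Vlasov diffusions controlled along the noise, with a uniformly convex control cost and bounded $C^{1,1}$ interactions, nonconvexity in the law costs only a polynomial number of classical control problems. The degree depends on the horizon and the bounds on the data, but not on the dimension. With quadratic control cost and Lipschitz data, the entire computation is polynomial in the dimension and the inverse accuracy, and its output is near optimal for large centralized particle systems. Without the smoothness, the uniform convexity or the noise, the worst-case complexity is exponential in a power of the inverse accuracy.

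We have not treated diffusion matrices that depend on the law or the control, common noise, or infinite horizons. We have also not determined the best dependence of the degree on $K$ and $T$.

\end{document}
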